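# Detecting time-reversal symmetry with bounded quantum memory: a nearly tight cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine with $n$ qubits of quantum memory can detect time-reversal symmetry of an unknown $n$-qubit unitary evolution from a constant number of uses. We determine what a smaller machine can do. The machine keeps $k$ memory qubits while the evolution runs. It may apply the evolution forward, backward and under quantum control, stay coherent between uses, and measure adaptively with unlimited classical memory. Fix any antiunitary operator squaring to $\pm1$, and let $1\le k\le n$. We prove that $O(2^{(n-k)/3})$ uses suffice to decide whether the evolution has the corresponding symmetry or is far from having it, and that $\Omega\big(2^{(n-k)/3}/(n-k+1)^{1/3}\big)$ uses are necessary. Up to a factor $n$, the same law holds for telling Haar-random orthogonal dynamics from Haar-random unitary dynamics. For Gaussian random Hamiltonians with a symmetry group of bounded size, evolved for at most unit time per use, the lower bound hides all antiunitary symmetries at once. With $k=n-\omega(\log n)$ and polynomially many uses, the ten Altland–Zirnbauer Gaussian ensembles therefore reduce to two.

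## I. Introduction

One of the first things to ask about an unfamiliar physical system is which symmetries it has. In quantum mechanics a symmetry is either unitary or antiunitary. The antiunitary ones, such as time reversal, underlie Dyson's threefold classification of dynamics and its tenfold extension [8, 9].

Huang et al. [1] chose such a symmetry for their demonstration of quantum advantage in learning dynamics. They entangled 20 system qubits with 20 memory qubits, applied an unknown evolution twice, and separated real orthogonal circuits from general unitary circuits. For Haar-random evolutions, an experimenter who measures everything after each use needs exponentially many uses [2, 3].

This leaves open whether the memory was needed. A laboratory may have excellent coherent control and few spare qubits. The system itself can carry quantum information from one use to the next, which already permits echoes and amplitude amplification. Backward evolution is known to give exponential advantages of its own [7], and it seems the natural tool for testing time-reversal symmetry. The bounded-memory theorem of [1] concerns copies of a state and does not address these experiments.

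In this article we allow all of these operations and find the cost of detecting an antiunitary symmetry at every memory size $1\le k\le n$, up to a factor logarithmic in that cost. Polynomially many uses suffice exactly when $k\ge n-O(\log n)$. Even a machine that can reverse time needs a memory almost as large as the system.

## II. Provable advantage of quantum memory

We state three results informally. Appendix A gives the precise statements, and Appendices B–D give the proofs. A *use* is one application of the unknown evolution, possibly inverted or controlled. Arbitrary operations and measurements are allowed between uses. The only restriction is that at most $k$ qubits besides the system are kept during a use.

Unitary symmetries provide the point of comparison. To test whether $U$ commutes with a known unitary $g$, apply the echo $E=U^\dagger gUg^\dagger$ to a Haar-random state. The state returns with probability $(|\operatorname{tr}E|^2+2^n)/(4^n+2^n)$, so a constant number of uses suffice with no memory. Antiunitary symmetries behave very differently.

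**Theorem 1 (Testing an antiunitary symmetry).** *Fix an antiunitary operator squaring to $\pm1$, and let $1\le k\le n$. Order $2^{(n-k)/3}$ uses suffice to decide whether an $n$-qubit unitary has this symmetry or is far from having it. No protocol improves on this by more than a factor of order $(n-k+1)^{1/3}$.*

The second result concerns the ensembles on which the experiment of [1] was modeled.

**Theorem 2 (Random dynamics).** *For $1\le k\le n$, distinguishing a Haar-random orthogonal evolution from a Haar-random unitary evolution takes order $2^{(n-k)/3}$ uses, up to a factor $n$.*

This lower bound carries over to Hamiltonians with a prescribed spectrum and random eigenvectors, even if each use may last arbitrarily long. Assuming strong pseudorandom unitaries, it also gives efficiently generated dynamics whose symmetry is hidden from every polynomial-time machine with $k=n-\omega(\log n)$. Hardness for efficiently generated dynamics was anticipated in [1] for conventional experiments.

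The third result treats a whole symmetry group.

**Theorem 3 (Symmetry classes).** *Draw a Gaussian random Hamiltonian of constant norm, subject to a group of symmetries of bounded size. Suppose each use lasts at most unit time. Distinguishing it from one subject only to the unitary symmetries in the group takes at least order $2^{(n-k)/3}/(n-k+1)^{1/3}$ uses.*

With many fewer uses, the classes AI, AII, C and D all look like class A. The classes BDI, CI, CII and DIII all look like the chiral class AIII.

The lower bounds rest on the following observation. Once the measurement outcomes are fixed, the state of system and memory has Schmidt rank at most $2^k$. Along that record, $T$ uses probe the unknown matrix in only about $T2^k$ directions. These directions depend on the matrix, but each is chosen before its image is revealed. Gaussian integration by parts along them shows that one use contributes about $\sqrt{T2^{k-n}}$ to the distinguishing advantage.

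## III. Attaining the advantage with a small memory

The matching protocol has two stages. The first prepares part of a row of the unknown unitary as a quantum state. The memory can be entangled with only about $2^k$ inputs at a time. A forward use followed by a backward use extracts a small amplitude for these inputs and returns most of the state for reuse. After $h$ such rounds, the machine holds about $h2^k$ entries of one row.

The symmetry predicts that the same state can be reached by running the evolution on a basis vector and projecting onto these coordinates. The second stage checks this prediction by amplitude amplification, with about $\sqrt{2^{n-k}/h}$ uses. The two costs balance at $h\approx2^{(n-k)/3}$.

## IV. Outlook

The number of qubits is a resource for learning dynamics that coherence, feedback and backward evolution cannot efficiently replace. For antiunitary symmetries, every three qubits removed from the memory roughly double the cost.

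Several questions remain. Our protocol uses backward evolution, and we do not determine the cost without it. We count a very short evolution as a full use, so the lower bounds do not cover unlimited fast control at fixed total time. Our unconditional hard instances are random-matrix ensembles rather than local Hamiltonians. Finally, we do not know whether the logarithmic gap in Theorem 1 can be closed.

## References

1. H.-Y. Huang et al., *Quantum advantage in learning from experiments*, Science 376, 1182 (2022).
2. D. Aharonov, J. Cotler, X.-L. Qi, *Quantum algorithmic measurement*, Nat. Commun. 13, 887 (2022).
3. S. Chen, J. Cotler, H.-Y. Huang, J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.
4. Z. Liu, Z. Du, Y. Tang, Z.-W. Liu, J. Eisert, I. Roth, *Efficient certification of time-reversal symmetry requires entanglement*, arXiv:2610.01555.
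5. S. Chen, W. Gong, Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, FOCS 2024.
6. *An exponential memory hierarchy in quantum learning: causal limits on qubit reuse*, arXiv:2612.48722.
7. J. Cotler, T. Schuster, M. Mohseni, *Information-theoretic hardness of out-of-time-order correlators*, Phys. Rev. A 108, 062608 (2023).
8. F. J. Dyson, *The threefold way*, J. Math. Phys. 3, 1199 (1962).
9. A. Altland, M. R. Zirnbauer, *Nonstandard symmetry classes in mesoscopic normal-superconducting hybrid structures*, Phys. Rev. B 55, 1142 (1997).
10. G. Brassard, P. Høyer, A. Tapp, *Quantum algorithm for the collision problem*, arXiv:quant-ph/9705002.
11. G. Brassard, P. Høyer, M. Mosca, A. Tapp, *Quantum amplitude amplification and estimation*, Contemp. Math. 305, 53 (2002).
12. M. Simchowitz, A. El Alaoui, B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC 2018.
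13. D. Nualart, *The Malliavin Calculus and Related Topics* (Springer, 2006).
14. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
15. J. Mingo, M. Popa, *Freeness and the transposes of unitarily invariant random matrices*, J. Funct. Anal. 271, 883 (2016).
16. R. I. Oliveira, *On the convergence to equilibrium of Kac's random walk on matrices*, Ann. Appl. Probab. 19, 1200 (2009).
17. T. Schuster, F. Ma, A. Lombardi, F. Brandão, H.-Y. Huang, *Strong random unitaries and fast scrambling*, arXiv:2509.26310.
18. Z. Hao, Z. Huang, Q. Liu, *On the need for (quantum) memory with short outputs*, arXiv:2602.23763.
19. M. Gao, Z. Ji, Z. Xie, *Quantum query advantage requires space*, arXiv:2609.29497.
20. E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019).

---

# Supplementary information

## Appendix A: Mathematical framework

### A.1 Tree representation

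Let $d=2^n$ and $K=2^k$ with $0\le k\le n$. The system and memory have state space $\mathcal V=\mathbb C^d\otimes\mathbb C^K$. Operators on $\mathbb C^d$ act as the identity on other registers. A bar denotes entrywise conjugation, $\|\cdot\|$ the vector or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

A *protocol* is a finite rooted tree, possibly drawn at random. It starts from a unit vector in $\mathcal V$ and alternates instruments with $T\ge1$ uses of the dynamics, beginning and ending with an instrument.

- An instrument has Kraus operators $E_i$ on $\mathcal V$ with $\sum_iE_i^\dagger E_i=I$. Its outcome $i$ is recorded.
- A use of a unitary $U$ applies $U\otimes Z_++I\otimes Z_0+U^\dagger\otimes Z_-$, where the $Z$'s are orthogonal projectors summing to $I$.
- A use of a Hamiltonian $H$ applies $e^{-iH\otimes Z}$, where $Z$ is Hermitian and $\|Z\|\le1$. This includes every use of the unitary $e^{-iH}$.

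Every operation may depend on the *history* $\mu$ of earlier outcomes. Recording the Kraus index loses no generality. The model thus covers noise, mixed states and any scratch qubits discarded before the next use.

Each history has an unnormalized vector $\psi_\mu$. The acceptance probability $p$ is the sum of $\|\psi_\mu\|^2$ over a set of accepting leaves.

### A.2 Rigorous statements

Let $\Theta\psi=J\bar\psi$, where $J$ is a known unitary and $\Theta^2=\pm I$. For $\sigma\in\{\pm1\}$ define
$$s(U)=\tfrac1d\operatorname{tr}\big(U^{-\sigma}J\bar UJ^\dagger\big).$$
Then $s(U)=1$ exactly when $\Theta U\Theta^{-1}=U^\sigma$. The choice $\sigma=-1$ describes evolution under a time-reversal-invariant Hamiltonian. The choice $J=I$, $\sigma=1$ says that $U$ is real, which is the convention of [1].

**Task 1 (Symmetry testing).** Given that $s(U)=1$ or $|s(U)|\le1/2$, decide which holds, with success probability at least $2/3$.

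**Theorem 4 (Cube-root law).** *For all sufficiently large $n$, and all $\Theta$ and $\sigma$, the following hold with absolute constants.*

- *Upper bound: For $1\le k\le n$, Task 1 can be solved with $O(2^{(n-k)/3})$ uncontrolled uses of $U$ and $U^\dagger$.*
- *Lower bound: For $0\le k\le n$, every protocol for Task 1 has $T=\Omega\big(2^{(n-k)/3}/(n-k+1)^{1/3}\big)$.*

Write
$$\Delta=\sqrt{T^3\,(n-k+1)\,2^{k-n}}.$$
Let $\mathsf G_\Theta$ be the group of unitaries commuting with $\Theta$. It is the orthogonal group when $J=I$, and a compact symplectic group when $\Theta^2=-I$.

**Theorem 5 (Haar-random dynamics).** *There is an absolute constant $C$ such that every protocol satisfies*
$$\big|\mathbb E_{U\sim\mathsf G_\Theta}\,p(U)-\mathbb E_{U\sim\mathrm U(d)}\,p(U)\big|\le Cn\Delta .$$
*For large $n$ and $k\ge1$, these two Haar ensembles can be distinguished with $O(2^{(n-k)/3})$ uses.*

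A *symmetry group* $\mathbb G$ is a finite group of maps on Hermitian matrices. Each map is of *unitary type*, $H\mapsto\pm gHg^\dagger$, or of *antiunitary type*, $H\mapsto\pm g\bar Hg^\dagger$, with $g$ unitary. Let $\mathbb G_0$ be the subgroup of unitary type.

Let $X=d^{-1/2}\sum_Yx_YY$ be a GUE matrix. Here $Y$ runs over a Frobenius-orthonormal basis of Hermitian matrices, and the $x_Y$ are independent standard real Gaussians. The Gaussian ensemble with symmetry $\mathbb G$ is
$$H_{\mathbb G}=|\mathbb G|^{-1/2}\sum_{\gamma\in\mathbb G}\gamma(X).$$

**Theorem 6 (Gaussian Hamiltonians).** *Every protocol satisfies $|\mathbb E\,p(H_{\mathbb G})-\mathbb E\,p(H_{\mathbb G_0})|\le C\Delta$, where $C$ depends only on $|\mathbb G|$.*

The ten classes of [9] have $|\mathbb G|\le4$. For AI, AII, C and D the subgroup $\mathbb G_0$ is trivial. For BDI, CI, CII and DIII it is generated by the chiral symmetry.

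### A.3 Related works

The symmetry-class problem was introduced in [2]. Its exponential lower bound for all conventional experiments is from [3]. Those experiments may use large ancillas, but they measure everything after each use, so their model and ours are incomparable. The closest recent work is by Liu et al. [4], who show that efficient certification of time-reversal symmetry requires entanglement, and who give a classically adaptive protocol without auxiliary systems. To our knowledge, no earlier lower bound for this problem allows coherent sequences of forward, backward and controlled uses.

Memory trade-offs for learning states appear in [1, 3, 5]; see also the recent hierarchy [6]. Query–space trade-offs for short-output problems with classical oracles appear in [18, 19].

We borrow several tools. The balance between preparation and amplitude amplification follows collision finding [10, 11]. Conditioning a Gaussian matrix on adaptive matrix–vector products is standard [12], as are the Gaussian divergence identity [13] and Gaussian interpolation [14]. The coupling in Appendix D is in the spirit of [16]. A conceptual precursor is the asymptotic freeness of a unitarily invariant matrix from its transpose [15].

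## Appendix B: An upper bound with bounded quantum memory

We prove the upper bound in Theorem 4. Let $w=K/2$, and let $h$ be the largest power of two not exceeding $(d/w)^{1/3}$. Put $r=d/h$ and $\ell=hw$. Then
$$r\ge d^{2/3},\qquad d^{1/3}/2\le\ell\le2^{-2/3}d .$$
Write $\Pi_j$ for the projector onto the first $j$ basis vectors.

Draw independent Haar unitaries $A,B$ and set
$$U_1=AU^\dagger B,\qquad U_2=\bar A\,J^\dagger U^{-\sigma}J\,\bar B .$$
Each is Haar distributed. Applying either one, or its inverse, costs one use.

### B.1 Learning phase

Divide the memory into a flag qubit and a $w$-dimensional register. For $j=1,\dots,h$, define the following state of the system and that register:
$$|\Phi_j\rangle=w^{-1/2}\sum_{i=1}^w|(j-1)w+i\rangle|i\rangle .$$
Start in $|0\rangle|\Phi_1\rangle$. Round $j$ has three steps.

1. Apply $U_1$ to the system.
2. Exchange $|0\rangle|y\rangle|i\rangle$ with $|1\rangle|(j-1)r+y\rangle|i\rangle$ for all $y\le r$ and $i\le w$.
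3. If $j<h$, apply $U_1^\dagger$. Measure the projector onto the span of $|0\rangle|\Phi_j\rangle$ and all flag-1 states, and reject on failure. Then map $|\Phi_j\rangle$ to $|\Phi_{j+1}\rangle$, conditioned on flag 0.

Between consecutive exchanges, the flag-1 branch undergoes $U_1U_1^\dagger=I$. Earlier deposits are therefore preserved, and each exchange fills an empty block.

Let $\eta_j=\|\Pi_rU_1\Phi_j\|^2$. Step 3 multiplies the flag-0 amplitude by $1-\eta_j$. So this amplitude at the start of round $j$ is $\alpha_j=\prod_{j'<j}(1-\eta_{j'})$.

After round $h$, measure the flag and reject on outcome 0. Measure $y$, and move the remaining labels $(j,i)$ into the system as $x=(j-1)w+i$. Outcome $y$ leaves the unnormalized vector
$$\chi_y=w^{-1/2}\sum_{x\le\ell}\alpha_{\lceil x/w\rceil}\,(U_1)_{yx}\,|x\rangle .$$

### B.2 Prediction phase

Define angles in $[0,\pi/2]$ by $\sin^2\vartheta=\ell/d$ and $\sin\vartheta_y=\|\Pi_\ell U_2^\dagger|y\rangle\|$. Let $q$ be the largest odd integer with $q\vartheta\le\pi/2$. Then $q\vartheta>\pi/6$.

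Amplitude amplification [11] gives a unitary $\mathcal A_y$, built from $q$ applications of $U_2^{\pm1}$, such that
$$\Pi_\ell\mathcal A_y|y\rangle=\frac{\sin q\vartheta_y}{\sin\vartheta_y}\,\Pi_\ell U_2^\dagger|y\rangle .$$
Apply $\mathcal A_y^\dagger$, measure in the computational basis, and accept on outcome $y$. One run costs $2h-1+q=O(2^{(n-k)/3})$ uses.

### B.3 Acceptance probability

All $r$ outcomes $y$ contribute equally in expectation, and $r/w=d/\ell$. The acceptance probability is thus $\mathbb E\,\Xi$, where
$$\Xi=\frac d\ell\,\frac{\sin^2q\vartheta_1}{\sin^2\vartheta_1}\,|S|^2,\qquad S=\sum_{x\le\ell}\alpha_{\lceil x/w\rceil}(U_1)_{1x}(U_2)_{1x}.$$

We use one consequence of Schur orthogonality. For Haar $W$ and unit vectors $u,u'$, the variable $\langle u|WMW^\dagger|u'\rangle$ has mean $\langle u|u'\rangle\operatorname{tr}M/d$ and variance at most $\|M\|_F^2/(d^2-1)$. It gives three limits in probability as $d\to\infty$, uniformly in $k$, $J$ and $U$.

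First, $(d/\ell)\sin^2\vartheta_1$ has mean 1 and variance $O(1/\ell)$. It tends to 1, and hence so does $\vartheta_1/\vartheta$.

Second,
$$\mathbb E\max_j\big|\alpha_j-(1-1/h)^{j-1}\big|\le\sum_j\mathbb E|\eta_j-1/h|=O(r^{-1/2}).$$
Cauchy–Schwarz gives $\mathbb E\sum_{x\le\ell}|(U_1)_{1x}(U_2)_{1x}|\le\ell/d$. So replacing each $\alpha_j$ by $(1-1/h)^{j-1}$ changes $(d/\ell)S$ by $o(1)$.

Third, after this replacement $S$ becomes
$$\langle1|AU^\dagger\,BDB^\dagger\,(J^\dagger U^{-\sigma}J)^TA^\dagger|1\rangle .$$
Here $D$ is a fixed diagonal matrix with $\|D\|_F^2\le\ell$ and $\operatorname{tr}D=a_h\ell$, where $a_h=1-(1-1/h)^h$. Applying the variance bound to $B$ and then to $A$ shows that $(d/\ell)S-a_hs(U)\to0$.

Cauchy–Schwarz also gives $\Xi\le(d/\ell)\sum_{x\le\ell}|(U_1)_{1x}|^2$, which has bounded second moment. We may therefore take expectations:
$$\Pr[\text{accept}]=c\,|s(U)|^2+o(1),\qquad c=a_h^2\sin^2q\vartheta>1/11 .$$
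The number $c$ is known, so a constant number of independent runs solves Task 1. ∎

## Appendix C: A lower bound for adaptive coherent experiments

We prove Theorem 6. Assume $\mathbb G\neq\mathbb G_0$. Constants in this appendix depend only on $|\mathbb G|$. Set
$$m=2(n-k)+m_0,\qquad N=Tm|\mathbb G_0|,$$
with $m_0$ a large constant. We may assume $T^2K\le d$ and $NK\le d$, since otherwise $\Delta$ is bounded below by a constant.

Let $H_0=H_{\mathbb G_0}$ be built from $X$, and let $H_1$ be an independent sample of $H_{\mathbb G}$. For $\lambda\in[0,1]$ put
$$H_\lambda=\sqrt{1-\lambda}\,H_0+\sqrt\lambda\,H_1 .$$

### C.1 Reduction to linear factors

Let $f(x)=\sum_{j\le m}(-ix)^j/j!$. For complex $|x|\le m/8$,
$$|f(x)-e^{-ix}|\le2(e/8)^{m+1}<e^{-m/8}\le|e^{-ix}| .$$
Thus $f$ has no zero in this disk, and $f(x)=\prod_{j=1}^m(1+z_jx)$ with $|z_j|\le8/m$.

Replace each use by the $m$ consecutive *linear factors* $I+z_jH\otimes Z$. From now on $\psi_\mu$ refers to this modified tree, and the polynomial $\tilde p(H)$ is its total accepting weight. Define
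$$\beta=e^{16\|H\|}\max_{-\|H\|\le x\le\|H\|}|f(x)|^T\ \ge1 .$$

Any stretch of consecutive operations, starting from a given history, defines a map $\psi\mapsto\bigoplus_\mu W_\mu\psi$, where $\mu$ runs over continuations. This map has norm at most $\beta$. Indeed, instruments act as isometries, complete uses contribute the maximum above, and at most two uses are incomplete.

**Lemma 1 (Truncation).** *For $H=H_\lambda$, uniformly in $\lambda$, we have $\mathbb E\beta^{10}=O(1)$ and $\mathbb E|p-\tilde p|=O(K/d)$.*

*Proof.* The standard norm bound for Gaussian matrices [14, Sec. 4.4] gives $\Pr[\|H_\lambda\|>x]\le e^{-cdx^2}$ for all $x$ above a constant. We always have $\beta\le e^{(T+16)\|H\|}$, and $T\le d$. So for a large constant $\Lambda$, the event $\|H\|>\Lambda$ contributes at most $e^{-d}$ to $\mathbb E\beta^{10}$. It also contributes at most $e^{-d}$ to $\mathbb E|p-\tilde p|$, because $0\le p,\tilde p\le\beta^2$.

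Choose $m_0$ so that $|f(x)-e^{-ix}|\le2^{-m}$ on $[-\Lambda,\Lambda]$. Note that $T2^{-m}\le K/d$. On the event $\|H\|\le\Lambda$ we get $\beta=O(1)$, and telescoping over the uses gives $|p-\tilde p|=O(T2^{-m})$. ∎

### C.2 Gaussian interpolation

The elements of $\mathbb G$ are orthogonal maps on Hermitian matrices. Their average is the projector onto the invariant subspace, so $H_{\mathbb G}$ has covariance $d^{-1}\sum_{\gamma\in\mathbb G}\gamma$.

Let $P_0$ be the average over $\mathbb G_0$, and fix $\theta\in\mathbb G\setminus\mathbb G_0$. Since $\mathbb G_0$ has index two, the covariances of $H_1$ and $H_0$ differ by $|\mathbb G_0|P_0\theta P_0/d$.

For fixed $H_1$, regard $F(X)=\tilde p(H_\lambda)$ as a polynomial in $X$. Its Hessian is $(1-\lambda)|\mathbb G_0|\,P_0(\operatorname{Hess}\tilde p)P_0$. Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm d\lambda}\mathbb E\,\tilde p(H_\lambda)=\frac1{2d(1-\lambda)}\,\mathbb E\sum_Y\partial_Y\partial_{\theta(Y)}F. \tag{1}$$
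Here $\partial_Y$ is the derivative with respect to $X$ in direction $Y$.

We extend $\partial_Y$ complex-linearly to all matrices $Y$. The tensor $\sum_Y\bar Y\otimes Y$ is the same for every orthonormal basis of the complex matrix space. We can therefore evaluate sums of this form in a basis that depends on $X$. That basis is held fixed when a derivative is taken.

### C.3 Integration by parts along an adaptive frame

Call orthonormal vectors $e_1,\dots,e_R\in\mathbb C^d$ an *adaptive frame* if each $e_c$ is a measurable function of $Xe_1,\dots,Xe_{c-1}$. Complete the frame to an orthonormal basis and put $Y_{ac}=|e_a\rangle\langle e_c|$.

**Lemma 2 (Adaptive divergence bound).** *Let $u,v$ be $\mathcal V$-valued polynomials in $X$, with $\deg v\le D$. For every adaptive frame,*
$$\Big|\mathbb E\sum_{c\le R}\sum_{a>c}\langle v,\bar Y_{ac}\,\partial_{Y_{ac}}u\rangle\Big|\le\sqrt{d(R+D)}\,\sqrt{\mathbb E\|u\|^2\;\mathbb E\|v\|^2}.$$

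*Proof.* Fix $c$ and condition on $Xe_1,\dots,Xe_{c-1}$. This fixes $e_1,\dots,e_c$. The compression of $X$ to $\{e_1,\dots,e_{c-1}\}^\perp$ is still a GUE matrix with entry variance $1/d$. This follows by induction on $c$, using unitary invariance and the independence of the first column from the remaining principal block.

The sum over $a>c$ does not depend on the orthonormal basis chosen for $\{e_1,\dots,e_c\}^\perp$. Choose a basis $(f_a)$ that is fixed by the conditioning. The variables $\zeta_a=\sqrt d\,\langle f_a|X|e_c\rangle$ are then independent standard complex Gaussians, independent of the other entries of $X$.

Write $\partial_a=\partial/\partial\zeta_a=d^{-1/2}\partial_{|f_a\rangle\langle e_c|}$. Its adjoint in Gaussian $L^2$ is $\partial_a^*=\zeta_a-\partial/\partial\bar\zeta_a$, and $[\partial_a,\partial_{a'}^*]=\delta_{aa'}$.

Put $v_a=\langle\bar f_a|v$ and $u_c=\langle\bar e_c|u$, both in $\mathbb C^K$. The $c$-th term equals
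$$\sqrt d\;\mathbb E\sum_a\langle v_a,\partial_au_c\rangle=\sqrt d\;\mathbb E\langle\delta_c,u_c\rangle,\qquad\delta_c=\sum_a\partial_a^*v_a .$$
The commutation relation and Cauchy–Schwarz give
$$\mathbb E\|\delta_c\|^2=\sum_a\mathbb E\|v_a\|^2+\sum_{a,a'}\mathbb E\langle\partial_{a'}v_a,\partial_av_{a'}\rangle\le\mathbb E\|v\|^2+\frac1d\,\mathbb E\sum_{a>c}\|\partial_{Y_{ac}}v\|^2 .$$

For each $X$ the matrices $Y_{ac}$ are orthonormal. Summing over $c$ therefore gives
$$\sum_c\mathbb E\|\delta_c\|^2\le R\,\mathbb E\|v\|^2+\sum_Y\mathbb E\|\partial v/\partial x_Y\|^2\le(R+D)\,\mathbb E\|v\|^2 .$$
The last step follows by expanding $v$ in Hermite polynomials. Also $\sum_c\|u_c\|^2\le\|u\|^2$ for each $X$. Cauchy–Schwarz completes the proof. ∎

The rank $R$ and the degree $D$ enter through their sum, whereas a direct Cauchy–Schwarz estimate gives their product. This improvement produces the exponent $1/3$.

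### C.4 Summing over the learning tree

Fix $\lambda$ and $H_1$. Each linear factor has the form
$$L=L_0+\sum_{\gamma\in\mathbb G_0}B_\gamma Xg_\gamma^\dagger,\qquad\|B_\gamma\|\le b:=\frac{8\sqrt{1-\lambda}}m, \tag{2}$$
where $g_\gamma$ is unitary and $L_0,B_\gamma$ do not depend on $X$. Call each occurrence of $X$ a *slot*. A root-to-leaf path has $N$ slots.

Fix a *stage*, meaning a point between two consecutive operations. Let $\varphi_t$ be the vector to which $X$ is applied in slot $t$. It depends only on the part $\nu$ of the history that precedes the slot. The product rule gives
$$\partial_Y\psi_\mu=\sum_tW_{t,\mu}\,Y\varphi_t , \tag{3}$$
where $t$ runs over slots before the stage. The bound on stretches gives, for each $t$ and every $\xi\in\mathcal V$,
$$\sum_\nu\|\varphi_t\|^2\le\beta^2,\qquad\sum_{\mu\text{ extending }\nu}\|W_{t,\mu}\xi\|^2\le b^2\beta^2\|\xi\|^2 . \tag{4}$$

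Each history defines an adaptive frame. The vector $\varphi_t$ has Schmidt rank at most $K$. At slot $t$, append $K$ vectors by Gram–Schmidt, padding by a fixed rule if necessary, so that
$$\varphi_t\in\operatorname{span}(e_1,\dots,e_{tK})\otimes\mathbb C^K .$$
By induction, $\varphi_t$ is determined by $\nu$ and $Xe_1,\dots,Xe_{(t-1)K}$. The frame is therefore adaptive, and its length $R$ is at most $NK$. Its first $tK$ vectors are shared by all histories extending $\nu$.

**Lemma 3 (One conjugated insertion).** *At a fixed stage, let $v_\mu\in\mathcal V$ and $M_\mu\in\operatorname{End}(\mathcal V)$ be polynomials in $X$, which may also depend on $H_1$. Suppose that $\deg v_\mu\le2N$, and that for every $X$:*

1. *$(\sum_\mu\|v_\mu\|^2)^{1/2}\le\beta^4$ and $\|M_\mu\|\le\beta^4$.*
2. *$\partial_YM_\mu$ is a sum of at most $2N$ terms $V^\dagger YV'$. Here $V,V'$ map $\mathcal V$ into $\mathbb C^d$ tensored with an auxiliary space, do not depend on $Y$, and satisfy $\|V\|\|V'\|\le b\beta^4$.*

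*Then*
$$\Big|\mathbb E\sum_\mu\sum_Y\langle v_\mu,\bar YM_\mu\partial_Y\psi_\mu\rangle\Big|=O\big(\sqrt{dNK}+bN^{3/2}K\big).$$

*Proof.* For each $\mu$, use the basis $Y_{ac}$ of its frame. Abbreviate $\partial_{Y_{ac}}$ to $\partial_{ac}$. By (3), terms with $c>R$ vanish. Suppressing $\mu$, the inner sum is $S_1-S_2+S_3$, where
$$S_1=\sum_{c\le R}\sum_{a>c}\langle v,\bar Y_{ac}\,\partial_{ac}(M\psi)\rangle,\qquad S_2=\sum_{c\le R}\sum_{a>c}\langle v,\bar Y_{ac}(\partial_{ac}M)\psi\rangle,$$
$$S_3=\sum_{a\le c\le R}\langle v,\bar Y_{ac}M\,\partial_{ac}\psi\rangle .$$

*The term $S_1$.* Apply Lemma 2 conditionally on $H_1$, and then Cauchy–Schwarz over $\mu$ and $H_1$. This gives
$$\Big|\mathbb E\sum_\mu S_1\Big|\le\sqrt{3dNK}\,\sqrt{\mathbb E\beta^{10}\,\mathbb E\beta^8}.$$

*The term $S_2$.* Fix $X$ and $c$. Project $v$ onto $\operatorname{span}(\bar e_a:a>c)\otimes\mathbb C^K$, and write the result in Schmidt form as $\sum_{i\le K}\omega_i\,\bar x_i\otimes y_i$. Then $\sum_i\omega_i\le\sqrt K\|v\|$. The sum over $a$ equals
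$$\sum_i\omega_i\,\big\langle\bar e_c\otimes y_i,\ (\partial_{|x_i\rangle\langle e_c|}M)\psi\big\rangle .$$
Each term $V^\dagger YV'$ contributes at most $\sqrt K\|v\|\,\|V\|\,\|\langle e_c|V'\psi\|$. Moreover, $\sum_{c\le R}\|\langle e_c|V'\psi\|\le\sqrt R\,\|V'\|\|\psi\|$. Hence
$$\sum_\mu|S_2|\le2Nb\sqrt{KR}\,\beta^9 .$$

*The term $S_3$.* Fix $X$ and insert (3). For a slot $t$, only $a\le c\le tK$ contribute. Fix $\nu$ and $a$. Project $\varphi_t$ onto $\operatorname{span}(e_a,\dots,e_{tK})\otimes\mathbb C^K$, and write the result in Schmidt form as $\sum_{i\le K}\omega_i\,x_i\otimes y_i$. This decomposition does not depend on the continuation $\mu$. The sum over $c$ equals
$$\sum_i\omega_i\,\big\langle v_\mu,\ |\bar e_a\rangle\langle\bar x_i|\,M_\mu W_{t,\mu}(e_a\otimes y_i)\big\rangle .$$
By (4) and Cauchy–Schwarz, its absolute values, summed over $\mu$ extending $\nu$, total at most
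$$\sqrt K\,\|\varphi_t\|\;b\beta^5\Big(\sum_{\mu\text{ extending }\nu}\|\langle\bar e_a|v_\mu\|^2\Big)^{1/2}.$$
Apply Cauchy–Schwarz over $a\le R$ and then over $\nu$. Summing over the slots gives
$$\sum_\mu|S_3|\le Nb\sqrt{KR}\,\beta^{10}.$$

Lemma 1 and $R\le NK$ finish the proof. ∎

### C.5 Proof of Theorem 6

Consider the $j$-th linear factor $L$ along a history $\mu$, and let $\psi$ be the vector entering it. Let $\mathbf W$ be the stretch from just after $L$ to the leaves. Put $Q=\mathbf W^\dagger\Pi_{\rm acc}\mathbf W$, where $\Pi_{\rm acc}$ selects the accepting leaves.

Every factor is affine in $X$. A second derivative of $F$ is thus a sum over pairs of distinct factors in the ket and the bra. Sort the pairs by their later member. For Hermitian $Y,Y'$ this gives $\partial_Y\partial_{Y'}F=\Gamma(Y,Y')+\Gamma(Y',Y)$, where
$$\Gamma(Y,Y')=\sum_{j,\mu}\operatorname{Re}\Big[2\big\langle L\psi,\,Q(\partial_{Y'}L)\,\partial_Y\psi\big\rangle+\big\langle(\partial_{Y'}L)\psi,\ QL\,\partial_Y\psi+Q\,\partial_Y(L\psi)\big\rangle\Big].$$
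A pair with both derivatives at step $j$ is shared equally between the two copies of $\Gamma$.

Since $\theta$ is orthogonal, $\sum_Y\Gamma(\theta(Y),Y)=\sum_Y\Gamma(Y,\theta^{-1}(Y))$. Both $\theta$ and $\theta^{-1}$ have the form $Y\mapsto\pm J\bar YJ^\dagger$ for some unitary $J$. It suffices to bound $\mathbb E\sum_Y\Gamma(Y,J\bar YJ^\dagger)$ for an arbitrary unitary $J$.

Expand $\partial_{Y'}L$ by (2), and write $B_\gamma=b\hat B$ and $g=g_\gamma$. Each slot contributes $b$ times three expressions of the form in Lemma 3, the first counted twice:

| Vector differentiated | $v_\mu$ | $M_\mu$ |
|---|---|---|
| $\psi$ | $J^\dagger\hat B^\dagger QL\psi$ | $J^\dagger g^\dagger$ |
| $\psi$ | $J^\dagger g^\dagger\psi$ | $J^\dagger\hat B^\dagger QL$ |
| $L\psi$ | $J^\dagger g^\dagger\psi$ | $J^\dagger\hat B^\dagger Q$ |

We check the hypotheses. The degree of $QL\psi$ is at most $2Tm\le2N$. The bounds $\|Q\|\le\beta^2$ and $\|L\|\le\beta$ give condition 1. Differentiating $Q$ or $QL$ produces one term for each slot in $\mathbf W$, $\mathbf W^\dagger$ or $L$, hence at most $2N$ terms. Each contains one $Y$, one coefficient of norm at most $b$, and at most four stretches. This gives condition 2, with the later history included in the auxiliary space.

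Summing over the $N$ slots,
$$\Big|\mathbb E\sum_Y\partial_Y\partial_{\theta(Y)}F\Big|=O\Big(Nb\,\sqrt{dNK}\,\big(1+Nb\sqrt{K/d}\big)\Big).$$
Now $Nb=O(T\sqrt{1-\lambda})$, $N=O(Tm)$ and $T\sqrt{K/d}\le1$. So the right side of (1) is
$$O\big((1-\lambda)^{-1/2}\sqrt{T^3mK/d}\,\big).$$
Its integral over $[0,1]$ is $O(\Delta)$. By Lemma 1, replacing $\tilde p$ by $p$ at the endpoints costs $O(K/d)=O(\Delta)$. ∎

## Appendix D: Learning the symmetry of unitary dynamics

By Wigner's semicircle law, $d^{-1}\operatorname{tr}e^{\pm iX}$ converges in probability to
$$\rho=\frac1{2\pi}\int_{-2}^2e^{ix}\sqrt{4-x^2}\,\mathrm dx=0.576\ldots$$
We use only that $\rho^2<1/2$.

### D.1 Proof of the lower bound in Theorem 4

Take $\mathbb G=\{1,\theta\}$ with $\theta(H)=-\sigma\,\Theta H\Theta^{-1}$. Then $U=e^{-iH_{\mathbb G}}$ satisfies $s(U)=1$. We show that $U=e^{-iX}$ satisfies $|s(U)|\le1/2$ with probability $1-o(1)$.

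By unitary invariance, $\mathbb E[e^{i\sigma X}\otimes e^{iX}]=c_1I+c_2\,\mathrm{SWAP}$. Taking traces against $I$ and $\mathrm{SWAP}$ gives $c_1\to\rho^2$ and $c_2=O(1/d)$. The linear functional $A\otimes B\mapsto d^{-1}\operatorname{tr}(AJB^TJ^\dagger)$ equals 1 on $I$ and has modulus at most 1 on $\mathrm{SWAP}$. Hence $\mathbb E\,s(e^{-iX})\to\rho^2$.

The function $X\mapsto s(e^{-iX})$ is $2d^{-1/2}$-Lipschitz in Frobenius norm. The Gaussian Poincaré inequality bounds its variance by $O(d^{-2})$, which proves the claim.

A protocol for Task 1 therefore distinguishes $H_{\mathbb G}$ from $X$ with advantage $1/3-o(1)$. Theorem 6 forces $\Delta=\Omega(1)$. ∎

### D.2 Proof of Theorem 5

We may assume $n$ is large. Take $\mathbb G$ as in D.1 with $\sigma=1$. Let $W$ be Haar distributed in $\mathsf G_\Theta$, and consider
$$U=We^{-iH^{(1)}}\cdots e^{-iH^{(\tau)}}$$
with independent Hamiltonians. If all of them have the law of $H_{\mathbb G}$, then $U$ is Haar distributed in $\mathsf G_\Theta$.

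Replace them one at a time by GUE matrices. With the other factors fixed, a use of $U$ can be simulated by one use of the Hamiltonian being replaced, with the same memory. By Theorem 6, the acceptance probability changes by $O(\tau\Delta)$ in total. It remains to show that for some $\tau=O(n)$ the final ensemble is close to Haar.

Let $G=e^{-iX}$. Its law is invariant under conjugation. By Schur's lemma, every traceless $Y$ satisfies
$$\mathbb E\,G^\dagger YG=c_3Y,\qquad c_3=\frac{\mathbb E|\operatorname{tr}G|^2-1}{d^2-1}\le\frac12 .$$

Run two random walks with steps distributed as $G$. Start one from $W$ and the other from $WS$, where $S$ is Haar distributed in $\mathrm{SU}(d)$. Suppose their positions are $A$ and $Ae^Y$, with $Y$ traceless, anti-Hermitian and of minimal Frobenius norm. Initially $\|Y\|_F\le2\pi\sqrt d$. Multiply the first position on the right by a fresh $G$, and the second by $e^{-Y/2}Ge^{Y/2}$, which has the same conditional law.

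The new positions are joined by the path $t\mapsto Ae^{tY/2}Ge^{tY/2}$ for $0\le t\le1$. It has constant determinant and length $\|YG+GY\|_F/2$. Minimizing geodesics in $\mathrm{SU}(d)$ are translates of one-parameter subgroups, so the new displacement satisfies
$$\mathbb E\|Y_{\rm new}\|_F^2\le\frac{1+c_3}2\,\|Y\|_F^2\le\frac34\,\|Y\|_F^2 .$$
After $\tau=O(n)$ steps, the walks are within $1/d$ in expected operator norm.

The law of the second walk is invariant under multiplication by $\mathrm{SU}(d)$. Multiplying its position by a phase within $\pi/d$ of 1 therefore makes it Haar distributed in $\mathrm{SU}(d)$. The same is true of a Haar element of $\mathrm U(d)$. Since $p$ is $2T$-Lipschitz in operator norm, the remaining error is $O(T/d)=O(\Delta)$. This proves the inequality.

For the upper bound, take $\sigma=1$ and let $U$ be Haar distributed in $\mathrm U(d)$. Phase invariance gives $\mathbb E\,s(U)=0$. A function on $\mathrm U(d)$ with Frobenius Lipschitz constant $\kappa$ has variance $O(\kappa^2/d)$ [20, Ch. 5]. Hence
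$$\mathbb E|s(U)|^2=O(d^{-2}), \tag{5}$$
and the protocol of Appendix B applies. ∎

### D.3 Arbitrarily long evolution

**Corollary 1.** *Let $D$ be a fixed Hermitian matrix commuting with $\Theta$. Let $H=WDW^\dagger$, with $W$ Haar distributed either in $\mathsf G_\Theta$ or in $\mathrm U(d)$. Every protocol distinguishes the two cases with advantage $O(n\Delta)$, even if its uses $e^{-iH\otimes Z}$ have unbounded $\|Z\|$.*

*Proof.* Each use equals $We^{-iD\otimes Z}W^\dagger$ and so costs two uses of $W$. Apply Theorem 5. ∎

### D.4 A lower bound using pseudorandomness

Call an efficiently generated ensemble of unitaries $W$ *strongly pseudorandom* if polynomial-time quantum algorithms have negligible advantage in distinguishing it from Haar measure, given controlled access to $W$, $W^\dagger$, $\bar W$ and $W^T$. We take the existence of such ensembles as an assumption; see [17] for constructions of strong pseudorandom unitaries.

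**Corollary 2.** *Let $A,W$ be independent strongly pseudorandom unitaries on $n-1$ qubits. Let $\sigma=1$, and let $J$ exchange the two blocks of $\mathbb C^{d/2}\oplus\mathbb C^{d/2}$. Then $W\oplus\bar W$ has $s=1$, while $AW\oplus A\bar W$ has $|s|\le1/2$ except with negligible probability. If $k=n-\omega(\log n)$, every polynomial-time protocol has negligible advantage in distinguishing them.*

*Proof.* The first unitary commutes with $\Theta$. For the second, $s=(2/d)\operatorname{tr}(A^\dagger\bar A)$. So $|s|^2$ is the probability that a maximally entangled state returns to itself under $A\otimes A$. Its mean is negligible, by pseudorandomness and (5).

For indistinguishability, first replace $A$ and $W$ by Haar unitaries, at negligible cost. Next replace $A$ by a Haar orthogonal matrix. The cost is again negligible, by Theorem 5 with $n-1$ system qubits and $k+1$ memory qubits. Now $AW\oplus A\bar W=AW\oplus\overline{AW}$ has exactly the law of $W\oplus\bar W$. ∎
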